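# Separating arbitrary covariate effects from spatial effects on a single map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geospatial machine learning methods such as NN-GLS decompose a response into a non-linear covariate effect and a Gaussian process. Their theory lets the study region grow. We ask whether the decomposition can be learned on a fixed region when the covariates are themselves spatial fields, so that enough of them determine the location exactly. For any number of rough covariate fields, and with no smoothness assumption on the mean function, the answer is governed by the dimension $k$ of space. With many covariates, the minimax mean squared error for a regional contrast of the covariate effect has exact order $1$ on the line, $(\log n)^{-2}$ in the plane, and $n^{-(1-2/k)}$ for $k\ge3$. These rates do not involve the number of covariates, their roughness, or the smoothness of the spatial effect. Every continuous covariate effect can therefore be recovered, up to a constant, from one planar map. We also prove a Gauss–Markov theorem for neural networks: NN-GLS fitted to a pseudo-response yields an exactly minimax estimator in finite samples. This estimator is consistent on a fixed planar domain as well.

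*Keywords:* geostatistics, Gaussian process, neural networks, infill asymptotics, spatial confounding, minimax rate.

## 1 Introduction

The central model of geostatistics writes a response as a covariate effect, a spatial effect and noise. Zhan and Datta (2025) estimate the covariate effect by a neural network trained with the generalized least squares (GLS) loss. A main argument for their method, *NN-GLS*, is that it keeps the two effects separate. They prove consistency for every continuous mean function when the error covariance matrix has bounded eigenvalues. For Matérn errors, this requires the region to expand with the sample size.

Many studies instead sample one region ever more densely, with covariates such as temperature and wind that are spatial fields. The spatial effect then does not average out. Moreover, with enough covariates the map from location to covariate vector is one-to-one, so *every* continuous spatial surface is a continuous function of the covariates. Separation appears hopeless without a strong restriction on the mean. Existing fixed-domain results mostly concern a slope or a scalar covariate (Section S1).

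We show that in the plane no such restriction is needed. The mean can be any locally square-integrable function of any number of rough covariates. Theorems 1 and 3 give the minimax rate, up to constants, in every spatial dimension, and show that the plane is the critical case. The optimal estimator uses neither the law of the covariates nor the error covariance.

The key observation is that a covariate field contains a random overall shift. By Plancherel's theorem, shift-invariant weights that balance every single cosine neuron then balance every square-integrable function, whatever the number of covariates. The same observation leads to a Gauss–Markov theorem for NN-GLS (Theorem 4) and to fixed-domain consistency of the resulting estimator (Theorem 5).

Section 2 introduces the model and Section 3 the estimators. Section 4 states the results and Section 5 discusses their limits. Related work and all proofs are in the Supplement.

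## 2 Preliminaries

### 2.1 Geostatistical modeling on a fixed domain

Let $s_1,\dots,s_n$ be distinct fixed sites in $D=[0,1]^k$, and let $X:D\to\mathbb R^d$ be a random covariate field. We observe $X_i=X(s_i)$ and
$$Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n .$$
Write $f(\mathbf X)=(f(X_1),\dots,f(X_n))^\top$. Let $\Sigma$ be the covariance matrix at the sites of a Matérn process of smoothness $\nu>0$ plus a nugget of variance $\tau^2>0$. The reproducing kernel Hilbert space (RKHS) of the Matérn kernel is the Sobolev space $H^{\nu+k/2}(\mathbb R^k)$, with an equivalent norm.

On a fixed domain the intercept cannot be told apart from the spatial effect. We therefore estimate
$$T_a=a^\top f_0(\mathbf X),$$
where $a\in\mathbb R^n$ is a *contrast*, that is, a fixed vector with zero sum. Let $\pi_B$ be the uniform probability vector on the sites in a set $B$. The contrast $\pi_B-\pi_{B'}$ asks how much of the difference between two regions is due to the covariates.

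### 2.2 Neural networks

We use one-layer networks of arbitrary finite width with cosine activation. A continuous function $w:\mathbb R^d\to(0,\infty)$, tending to infinity with $|\omega|$, defines their cost:
$$g(x)=\sum_l c_l\cos(\omega_l^\top x+b_l),\qquad \|g\|_w=\sum_l|c_l|\,w(\omega_l).$$
The penalized NN-GLS fit to a response vector $z$ minimizes
$$(z-g(\mathbf X))^\top\Sigma^{-1}(z-g(\mathbf X))+\|g\|_w^2. \tag{1}$$

## 3 GLS estimators for a fixed domain

### 3.1 Local GLS on a graph

This estimator uses the resolution $h$ of the design and a lower bound $\alpha$ on the smoothness of the covariates, both defined in Section 4.1. Put
$$K=\lceil (k/2+1)/\alpha\rceil,\qquad m=K\Big\{2\tbinom{K+d}{d}+9\Big\}.$$
For a dyadic $\rho\le1/2$, divide $D$ into *cells* of side $\rho$ and join cells that share a face. For an edge $e=(Q,Q')$, let $D_e=Q\cup Q'$.

**Splitting the contrast.** Put $A(Q)=\sum_{s_i\in Q}a_i$, and solve $\mathcal L\psi=A$, where $\mathcal L$ is the graph Laplacian. Start with $a^e=\{\psi(Q)-\psi(Q')\}(\pi_Q-\pi_{Q'})$. For each cell $Q$, add $a1_Q-A(Q)\pi_Q$ to $a^e$ for one edge $e$ at $Q$. Each $a^e$ is then a contrast supported in $D_e$, and $\sum_ea^e=a$.

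**Filtering.** Divide each cell into *boxes* $b$ of side $r=\rho/m$. Let $b^-$ be the central subcube of side $r/4$, and $b^+$ a corner subcube of side $r/4$. Given $y\in\mathbb R^n$, fit a polynomial in $s$ of degree at most $k/2$ by least squares on $b^+$. Let $\chi_b^\top y$ be its mean prediction error over the sites in $b^-$.

**Local fit.** Let $\hat P_e$ minimize $\sum_{b\subset D_e}\{\chi_b^\top(Y-P(\mathbf X))\}^2$ over polynomials $P$ on $\mathbb R^d$ of degree at most $K$. As in NN-GLS, this is least squares after a spatial convolution. Set
$$\hat T_{a,\rho}=\sum_e (a^e)^\top\hat P_e(\mathbf X).$$

**Choice of scale.** For $k\ge3$, let $\hat T_a=\hat T_{a,\rho}$ for the smallest dyadic $\rho\ge C_0mh$, where $C_0$ is the design constant of Lemma S4. For $k=2$, let $\hat T_a$ be the average of $\hat T_{a,\rho}$ over all dyadic $\rho\in[h^{1/2},h^{1/4}]$.

### 3.2 NN-GLS with a pseudo-response

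Let $\hat g$ minimize (1) with $z=\Sigma a$, and set
$$\tilde T_a=\hat g(\mathbf X)^\top\Sigma^{-1}Y. \tag{2}$$
If networks are replaced by unpenalized linear functions, (2) is the usual GLS estimate of $T_a$.

## 4 Theory

### 4.1 Notations and Assumptions

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|f\|$ for the norm in $L^2(\mathbb R^d)$, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. Positive constants $c,C$ may change between lines. They depend on $k$, $d$ and the model parameters, but not on $n$, $a$ or $f_0$. Asymptotic bounds are stated for large $n$.

**Assumption 1 (Design).** There is $h=h_n\to0$ such that every cube in $D$ of side $t\ge h$ contains between $cnt^k$ and $Cnt^k$ sites.

In particular, $nh^k\ge c$.

**Assumption 2 (Covariates).** There are $\alpha_1,\dots,\alpha_d\in[\alpha,1)$, with $\alpha>0$, such that $X=\mu+G$. The components $G_j$ are independent centered Matérn processes of smoothness $\alpha_j$. The field $\mu$ is continuous, is independent of $G$, and satisfies $\|\mu_j(s)-\mu_j(s')\|_q\le C_q|s-s'|^{\alpha_j}$ for all $q$.

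Thus $X$ may be non-stationary, non-Gaussian and cross-correlated. It contains no non-spatial noise. We put $\bar\alpha=\sum_j\alpha_j$.

**Assumption 3 (Errors).** $\mathbb E[\epsilon\epsilon^\top\mid X]\preceq C\Sigma$.

The rates are expressed through
$$\delta_k(t)=\begin{cases}1,&k=1,\\ 1/\log(1/t),&k=2,\\ t^{k/2-1},&k\ge3.\end{cases}$$

### 4.2 Main results

**Theorem 1 (Separation without smoothness).** Let $k\ge2$ and let Assumptions 1–3 hold. For every $d$, every contrast $a$ and every $f_0\in L^2(\mathbb R^d)$,
$$\mathbb E(\hat T_a-T_a)^2\le C\,(1+\|f_0\|^2)\;n|a|^2\;\delta_k(h)^2 .$$

For a contrast between two fixed cubes, $n|a|^2$ is bounded. To estimate the whole covariate effect, divide $D$ into $N_n$ equal cubes, where $N_n\to\infty$ and $N_n\le\log\log(1/h)$. For a site $s_i$ in cube $B$, let $\hat f_i=\hat T_{\pi_B-\pi_D}$.

**Theorem 2 (Consistency).** Let $k\ge2$ and let Assumptions 1–3 hold. For every locally square-integrable $f_0$, and so for every continuous $f_0$,
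$$\frac1n\sum_{i=1}^n\Big\{\hat f_i-f_0(X_i)+\frac1n\sum_{j=1}^nf_0(X_j)\Big\}^2\xrightarrow{p}0 .$$

The next result shows that Theorem 1 cannot be improved and that Theorem 2 fails on the line. Call a sequence of contrasts *regional* if $n|a|^2\le C$ and $|\sum_ia_iv(s_i)|\ge c_0$ for some fixed $c_0>0$ and $v\in C_c^\infty(\mathbb R^k)$. An example is $\pi_B-\pi_{B'}$ for two fixed disjoint closed cubes.

**Theorem 3 (Lower bound).** Let $k\ge1$, and let Assumption 2 hold with $\bar\alpha>k+2$. Let $\epsilon\sim N(0,\Sigma)$ be independent of $X$. For each regional sequence of contrasts there is $c>0$ such that
$$\inf_{\hat T}\ \sup_{f_0\text{ continuous},\ \|f_0\|\le1}\mathbb P\big\{|\hat T-T_a|\ge c\,\delta_k(n^{-1/k})\big\}\ge\tfrac13 .$$
The infimum includes estimators that know $\Sigma$ and the law of $X$. If $k=1$, every estimator sequence is inconsistent for some fixed continuous $f_0$.

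When $h\asymp n^{-1/k}$ and $\bar\alpha>k+2$, Theorems 1 and 3 give
$$\inf_{\hat T}\sup_{\|f_0\|\le1}\mathbb E(\hat T-T_a)^2\asymp\begin{cases}1,&k=1,\\(\log n)^{-2},&k=2,\\ n^{-(1-2/k)},&k\ge3.\end{cases}$$
For $k=1$ the upper bound is attained by $\hat T=0$. For $k=2$ it suffices that $h\le n^{-c}$.

The three cases arise as follows. Since $f_0$ is arbitrary, each local fit makes an error of order one, but these errors are nearly uncorrelated. Their weighted sum has variance of order $\rho^{k-2}$, the energy of an electrical flow on the grid. In the plane, no single scale makes this small uniformly in $f_0$. However, the errors at different scales come from different frequency bands of $f_0$, so averaging $J$ scales divides the error by $J$.

Zhan and Datta (2025) treat the covariates as fixed. That form of consistency cannot be extended to a fixed domain.

**Proposition 1.** Let Assumption 2 hold with $\bar\alpha>2k$, let $\epsilon\sim N(0,\Sigma)$ be independent of $X$, and let the contrasts be regional. Almost every realization of $X$ is one-to-one. Conditionally on such a realization, no estimator of $T_a$ is consistent for all continuous $f_0$.

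There is no conflict with Theorem 2. Such a realization admits a mean function that imitates the spatial effect, but that function has to be tailored to the realization.

### 4.3 A Gauss–Markov theorem for NN-GLS

Let $\mathcal S_w$ be the class of random mean functions $f_0$, independent of $\epsilon$, such that
$$\mathbb Ef_0(x)f_0(x')=\int\cos\{\omega^\top(x-x')\}\,dF(\omega)$$
for some measure $F$ with $\int w^2dF\le1$. It contains every periodic function whose $w$-weighted Fourier coefficients have $\ell_2$ norm at most one, once its argument is shifted uniformly over a period.

**Theorem 4 (Exact minimaxity).** Fix any $X_1,\dots,X_n$ and any $a\in\mathbb R^n$. Let $\epsilon\sim N(0,\Sigma)$ for any positive definite $\Sigma$. A minimizer $\hat g$ in (2) exists, $\hat g(\mathbf X)$ is unique, and
$$\sup_{f_0\in\mathcal S_w}\mathbb E(\tilde T_a-T_a)^2=\inf_{\hat T}\sup_{f_0\in\mathcal S_w}\mathbb E(\hat T-T_a)^2=a^\top\hat g(\mathbf X).$$
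The infimum is over all estimators, linear or not.

To apply this to a fixed mean function with no smoothness, put $\kappa=n^{-4}$ and $w(\omega)=(1+\kappa^2|\omega|^2)^{1/2}$. Compute (2) from the jittered covariates $X_i+\kappa Z_i$, where the $Z_i$ are independent standard normal vectors.

**Theorem 5 (NN-GLS on a fixed domain).** Let $k\ge2$ and let Assumptions 1–3 hold with $h\le n^{-c}$. Suppose the sites are at least $n^{-2}$ apart. Then, for every contrast $a$,
$$\mathbb E\min\{1,(\tilde T_a-T_a)^2\}\le C(1+\|f_0\|^2)\,n|a|^2\,e_n+C/n,$$
where $e_n=(\log n)^{-1/3}$ if $k=2$ and $e_n=h^{k-2}(\log n)^2$ if $k\ge3$. Theorem 2 holds with $\tilde T$ in place of $\hat T$.

### 4.4 Matérn Gaussian processes

The assumptions cover the standard geostatistical models.

*Design.* Grids satisfy Assumption 1 with $h\asymp n^{-1/k}$. Consider independent sites from a density bounded above and away from zero. By Chernoff's bound, they satisfy it with $h\asymp(\log n/n)^{1/k}$, with probability tending to one. For $k\ge2$, a union bound shows that they are also $n^{-2}$ apart.

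*Covariates.* Let $F_0(\xi)=\operatorname{diag}\{(1+|\xi|^2)^{-\alpha_j-k/2}\}$. A stationary Gaussian field with spectral density $cF_0\preceq F\preceq CF_0$ satisfies Assumption 2, because $F=(F-cF_0)+cF_0$. A Lipschitz trend may be added.

*Errors.* Assumption 3 allows Matérn errors independent of $X$, with any variance, range and nugget, and any smoothness at least $\nu$. One may add a confounder $U$ that depends arbitrarily on $X$ and has bounded norm in $H^{\nu+k/2}$, since then $\{\sum_i\lambda_iU(s_i)\}^2\le C\lambda^\top\Sigma\lambda$. As $\hat T_a$ does not use $\Sigma$, Theorems 1 and 2 allow any $\nu>0$.

## 5 Discussion

For rough covariates, one planar map determines the decomposition into covariate and spatial effects, however complex the covariate effect is. With many covariates, a single transect does not. The planar rate is logarithmic, so structural assumptions on the mean still matter for precision.

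The results have limits. The constants depend on $d$, and the sharp rate for $\bar\alpha\le k+2$ is left open. Some roughness condition is necessary: in the plane, even a slope cannot be estimated consistently if the smoothness of the covariate exceeds $\nu+1$ (Datta and Stein, 2025). Theorem 5 concerns a global minimizer with the full covariance and a pseudo-response, and its bound does not match the minimax rate. We make no claim about NN-GLS fitted directly to $Y$, and we report no numerical experiments.

---

# Supplement

## S1 Brief review of current theory

The consistency theorem of Zhan and Datta (2025) needs the largest eigenvalue of $\Sigma$ to stay bounded. The bound of Li et al. (2023) for deep networks needs $\operatorname{tr}(\Sigma^2)=o(n^2)$. Both conditions fail on a fixed domain.

For a linear effect on a fixed domain, Gilbert et al. (2025) prove that GLS is consistent when the covariate contains non-spatial noise. Bolin and Wallin (2024) relate consistency of GLS to the RKHS of the errors. Datta and Stein (2025) find the smoothness threshold for estimating a slope, using local differences. Huang (2026) extends that threshold to non-linear responses to a scalar covariate. We know of no earlier fixed-domain result for an unrestricted function of many purely spatial covariates.

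Several of our tools have precedents.

- Lemma S1 is a form of local nondeterminism (Pitt, 1978).
- Lemma S3 adapts the Fourier estimates for Gaussian images in Kahane (1985) to weights that depend on the field.
- Combining noisy differences along a grid is a synchronization problem, where dimension two is also known to be critical (Abbe et al., 2018).
- The lower bound uses the extension method of Whitney (1934).
- The gap between Theorem 2 and Proposition 1 resembles the example of Robins and Ritov (1997), although our estimator does not use the law of the covariates.
- Theorem 4 combines the duality behind minimax linear weights (Donoho, 1994; Hirshberg and Wager, 2021) and least favorable spectra (Kassam and Poor, 1985) with the convex view of networks (Barron, 1993; Bach, 2017).

## S2 Proofs

### S2.1 Randomness in the covariates

Let $\Delta_t=\operatorname{diag}(t^{\alpha_1},\dots,t^{\alpha_d})$. If $B$ is a cell of side $\rho$, or a union of two adjacent such cells, put
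$$M_B=1+\sup_{s,s'\in B}|\Delta_\rho^{-1}\{X(s)-X(s')\}|.$$
By rescaling and Kolmogorov's continuity theorem, $\|M_B\|_q\le C_q$ for every $q$, uniformly in $B$ and $\rho$.

For $\omega\ne0$, define the length $\ell=\ell(\omega)$ by $|\Delta_\ell\omega|=1$. Then
$$|\Delta_t\omega|\ge(t/\ell)^\alpha\ \text{ for }t\ge\ell,\qquad |\Delta_t\omega|\le(t/\ell)^\alpha\ \text{ for }t\le\ell. \tag{S1}$$
For $u\in\mathbb R^n$, write $u[\omega]=\sum_ju_je^{\mathrm i\omega^\top X_j}$.

**Lemma S1.** Fix $\varphi\in C_c^\infty(\mathbb R^k)$. Let $0<t\le k$, and let finitely many bumps $\varphi_l=\varphi((\cdot-z_l)/t)$ have disjoint supports. For a constant $c>0$ free of $t$ and the $z_l$, the field $X$ has the law of
$$X'+c\sum_l\varphi_l\,\Delta_t\zeta_l,$$
where the $\zeta_l$ are independent $N(0,I_d)$ vectors, independent of the continuous field $X'$. Two such sums, at two scales, can be split off simultaneously.

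*Proof.* For integers $q\ge0$, disjointness gives $\|\sum_lx_l\varphi_l\|_{H^q}^2\le Ct^{k-2q}|x|^2$. Hölder's inequality in the Fourier domain extends this to real $q\ge0$.

Take $q=\alpha_j+k/2$. For small $c$, the map $x\mapsto ct^{\alpha_j}\sum_lx_l\varphi_l$ is a contraction into the RKHS of $G_j$. Hence the covariance of $G_j$ minus $c^2t^{2\alpha_j}\sum_l\varphi_l\otimes\varphi_l$ is positive semidefinite, which gives the decomposition. For two families, halve $c$. ∎

**Lemma S2.** Suppose $u=u(X)\in\mathbb R^n$ is unchanged when a constant vector is added to $X$. Then
$$\mathbb E\{u^\top f(\mathbf X)\}^2\le C\|f\|^2\sup_\omega\mathbb E|u[\omega]|^2 .$$

*Proof.* One bump equal to one on $D$ gives $X=X'+c\zeta$. Both $u$ and $|u[\omega]|$ are functions of $X'$. Since $c\zeta$ has a bounded density, Plancherel's theorem gives
$$\mathbb E[\{u^\top f(\mathbf X)\}^2\mid X']\le C\int\Big|\sum_iu_if(X_i'+x)\Big|^2dx=C\int|\mathcal Ff(\omega)|^2\,|u[\omega]|^2d\omega,$$
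where $\mathcal F$ is the unitary Fourier transform. Take expectations. ∎

Call random variables $(\xi_l)$ a *$(\rho,\omega)$-family* if the following hold:

1. $\xi_l$ is a function of $X$ on a fixed set $A_l\subset D$ of diameter at most $C\rho$.
2. Adding a constant $x$ to $X$ on $A_l$ multiplies $\xi_l$ by $e^{\mathrm i\omega^\top x}$.
3. Each cube of side $\rho$ meets at most $C$ of the sets $A_l$.

**Lemma S3.** Every $(\rho,\omega)$-family satisfies
$$\mathbb E\Big|\sum_l\xi_l\Big|^2\le C(1+\ell/\rho)^k\sum_l\mathbb E|\xi_l|^2 .$$

*Proof.* Suppose $A_l$ and $A_{l'}$ are at distance $t\ge C_1\rho$, with $C_1$ large. Apply Lemma S1 with one bump at scale $t$ that equals one on $A_l$ and zero on $A_{l'}$. Integrating over $\zeta$ gives
$$|\mathbb E\xi_l\bar\xi_{l'}|\le e^{-c|\Delta_t\omega|^2}\|\xi_l\|_2\|\xi_{l'}\|_2 .$$
For closer pairs, use the Cauchy–Schwarz inequality. By (S1), the resulting symmetric matrix of factors has row sums at most
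$$C+C\sum_{j\ge1}j^{k-1}e^{-c|\Delta_{j\rho}\omega|^2}\le C(1+\ell/\rho)^k .$$
This also bounds its operator norm. ∎

For a fixed vector $z\in\mathbb R^n$, group the terms of $z[\omega]$ into cubes of side between $h$ and $2h$. This gives an $(h,\omega)$-family with $\sum|\xi_l|^2\le Cnh^k|z|^2$. Hence
$$\|z[\omega]\|_2\le C\sqrt n\,|z|\,(h+\ell)^{k/2}. \tag{S2}$$

### S2.2 Proof of the upper bound

**Lemma S4.** There is $C_0$ such that the following holds for $r\ge C_0h$. Each $\chi_b$ annihilates polynomials in $s$ of degree at most $k/2$, and its entries are at most $C/(nr^k)$ in absolute value. With $\nu'=\min(\nu,1/4)$, every $\lambda=\sum_b\theta_b\chi_b$ satisfies
$$\lambda^\top\Sigma\lambda\le C|\theta|^2\{r^{2\nu'}+(nr^k)^{-1}\}.$$

*Proof.* Rescale $b$ to the unit cube. By compactness, a polynomial of degree at most $k/2$ with unit coefficient norm exceeds $c$ in absolute value on a subcube of $b^+$ of relative side $c$. For large $C_0$, this subcube contains at least $cnr^k$ sites. The Gram matrix of the fit on $b^+$ is therefore at least $cnr^kI$. The first two claims follow, and so does the bound on the nugget term $\tau^2|\lambda|^2$.

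Let $q=\nu'+k/2$, which is not an integer and has $\lfloor q\rfloor=\lfloor k/2\rfloor$. The fractional Bramble–Hilbert lemma (Dupont and Scott, 1980) states that on the unit cube $\inf_{\deg P\le\lfloor q\rfloor}\|g-P\|_{H^q}\le C|g|_{H^q}$, where $|\cdot|_{H^q}$ is the Slobodeckij seminorm. Sobolev embedding and rescaling give
$$\Big|\sum_i\chi_b(i)g(s_i)\Big|\le Cr^{\nu'}|g|_{H^q(b)}.$$
Also $\sum_b|g|^2_{H^q(b)}\le C\|g\|^2_{H^{\nu+k/2}}$. The Matérn part of $\lambda^\top\Sigma\lambda$ is the supremum of $\{\sum_i\lambda_ig(s_i)\}^2$ over the unit ball of the RKHS, so it is at most $Cr^{2\nu'}|\theta|^2$. ∎

Fix an edge $e$ and a corner $s_e$ of $D_e$. For sites in $D_e$, put $y_i=\Delta_\rho^{-1}\{X_i-X(s_e)\}$. Let $\mathcal P$ be the space of polynomials of degree at most $K$ that vanish at zero, with the Euclidean norm on coefficients. Define
$$\Lambda_e=\min_{P\in\mathcal P,\ |P|=1}\Big[\sum_{b\subset D_e}\{\chi_b^\top P(\mathbf y)\}^2\Big]^{1/2}.$$

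**Lemma S5.** If $r\ge C_0h$, then $\mathbb E\Lambda_e^{-8}\le C$.

*Proof.* Apply Lemma S1 at scale $r$ with one bump per box. Choose it equal to one on $b^-$ and supported in the open central cube of side $r/2$. All bumps vanish on every $b^+$ and at $s_e$. Define $y_i'$ from $X'$ as $y_i$ was defined from $X$, and put $H=1+\max_i|y_i'|$. All moments of $H$ are bounded.

Fix $P$ with $|P|=1$. Given $X'$, the variables $U_b=\chi_b^\top P(\mathbf y)$ are independent, and
$$U_b=\tilde P_b(c\Delta_{1/m}\zeta_b)+\text{constant},\qquad \tilde P_b(x)=\operatorname*{average}_{s_i\in b^-}P(y_i'+x).$$
On polynomials modulo constants, the map $P\mapsto\tilde P_b$ is triangular, with unit diagonal and entries at most $CH^K$. Its inverse has norm at most $CH^C$. The standard deviation under a fixed nondegenerate Gaussian law is a norm on this space. Therefore $\operatorname{Var}(U_b\mid X')\ge cH^{-C}$.

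Carbery and Wright (2001, Theorem 8) show that a nonzero polynomial $U$ of degree at most $K$ in a standard Gaussian vector satisfies $\mathbb P(|U|\le\eta\|U\|_2)\le CK\eta^{1/K}$. Apply this conditionally in $m$ of the boxes and integrate over $H$. This gives
$$\mathbb P(\max_b|U_b|\le2\eta)\le C\eta^{m/K}.$$

The seminorm $P\mapsto(\sum_bU_b^2)^{1/2}$ has Lipschitz constant at most $CM_{D_e}^K$. For $\eta<1$, this exceeds $1/\eta$ with probability at most $C\eta^9$. Otherwise, $\Lambda_e\le\eta$ forces the seminorm to be at most $2\eta$ at some point of an $\eta^2$-net of the unit sphere. By the choice of $m$,
$$\mathbb P(\Lambda_e\le\eta)\le C\eta^9+C\eta^{-2\dim\mathcal P+m/K}\le C\eta^9 .$$
The moment bound follows. ∎

**Proof of Theorem 1.** By linearity, take $n|a|^2=1$.

*Energy of the splitting.* The grid Laplacian has spectral gap at least $c\rho^2$, and $|A|^2\le\sum_Q|a1_Q|_1^2\le C\rho^k$. Thus $\psi^\top\mathcal L\psi\le C\rho^{k-2}$, and
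$$\sum_e|a^e|_1^2\le C\rho^{k-2}. \tag{S3}$$

*Local weights.* By Lemma S5, $\hat P_e$ is almost surely unique up to a constant. So $(a^e)^\top\hat P_e(\mathbf X)=(\lambda^e)^\top Y$, where $\lambda^e=\sum_{b\subset D_e}\theta_{eb}\chi_b$. The least squares formula in the coordinates $y$ gives
$$|\theta_e|\le C\Lambda_e^{-1}M_{D_e}^K|a^e|_1 .$$
These weights depend only on the increments of $X$ in $D_e$. The fit reproduces polynomials, so $u^e=\lambda^e-a^e$ annihilates every polynomial in $X$ of degree at most $K$.

Put $R_e=C(1+\Lambda_e^{-1})M_{D_e}^{2K+1}$, so that $\|R_e\|_4\le C$. Expand $e^{\mathrm i(\Delta_\rho\omega)^\top y}$ to order $K$. Using (S1) and $\alpha(K+1)\ge k/2+1$, we obtain
$$|\theta_e|\le R_e|a^e|_1,\qquad |u^e[\omega]|\le R_e|a^e|_1\min\{1,(\rho/\ell)^{k/2+1}\}. \tag{S4}$$

*One scale.* Let $\lambda_\rho=\sum_e\lambda^e$ and $u_\rho=\lambda_\rho-a$. Then
$$\hat T_{a,\rho}-T_a=u_\rho^\top f_0(\mathbf X)+\lambda_\rho^\top\epsilon .$$
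We have $u_\rho[0]=0$. For $\omega\neq0$, the $u^e[\omega]$ form a $(\rho,\omega)$-family. Lemma S3, (S3) and (S4) give
$$\|u_\rho[\omega]\|_2\le C\rho^{k/2-1}\min(1,\rho/\ell). \tag{S5}$$
Each box lies in at most $2k$ of the sets $D_e$. Assumption 3 and Lemma S4 give
$$\mathbb E(\lambda_\rho^\top\epsilon)^2\le C\,\mathbb E\lambda_\rho^\top\Sigma\lambda_\rho\le C\rho^{k-2}\{\rho^{2\nu'}+(n\rho^k)^{-1}\}. \tag{S6}$$
For $k\ge3$ we have $\rho\asymp h$, and the theorem follows from Lemma S2, (S5) and (S6).

*Averaging scales in the plane.* Let $k=2$ and $\ell\le\rho$. We have $|\chi_b[\omega]|\le C$, and (S2) gives $\|\chi_b[\omega]\|_2\le C(h+\ell)/\rho$. Hence $\|\chi_b[\omega]\|_4\le C\{(h+\ell)/\rho\}^{1/2}$. By Hölder's inequality,
$$\|\lambda^e[\omega]\|_2\le C|a^e|_1\{(h+\ell)/\rho\}^{1/2}.$$
Apply Lemma S3 to the $\lambda^e[\omega]$, and (S2) to $a$. This gives
$$\|u_\rho[\omega]\|_2\le C\{(h+\ell)/\rho\}^{1/2}\qquad\text{for }\ell\le\rho. \tag{S7}$$

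Now sum (S5) over the scales with $\rho<\ell$, and (S7) over the remaining scales. Both series are geometric, so $\sum_\rho\|u_\rho[\omega]\|_2\le C$ uniformly in $\omega$. There are $J\asymp\log(1/h)$ scales. The average $u$ of the $u_\rho$ therefore satisfies $\sup_\omega\|u[\omega]\|_2\le C/J$.

Lemma S2 bounds the contribution of $f_0$ by $C\|f_0\|^2/J^2$. By (S6) and convexity, the errors contribute at most $C(h^{\nu'/2}+h)\le C/J^2$. ∎

### S2.3 Proof of consistency

**Proof of Theorem 2.** The field $X$ is almost surely bounded on $D$. Setting $f_0$ to zero outside a large ball changes the data with arbitrarily small probability. We may therefore assume $f_0\in L^2$.

Each contrast $\pi_B-\pi_D$ has $n|a|^2\le CN_n$. By Theorem 1 and a union bound, some cube has error above $\eta$ with probability $O(N_n^2\delta_k(h)^2/\eta^2)$. This tends to zero.

It remains to compare $f_0(X_i)$ with its average over the cube. By Lemma S1, the densities of the $X(s)$ are uniformly bounded. Approximating $f_0$ in $L^2$ by Lipschitz functions shows that $\mathbb E\{f_0(X(s))-f_0(X(s'))\}^2\to0$ uniformly as $|s-s'|\to0$. The cubes shrink, so the result follows. ∎

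### S2.4 Proofs of Theorem 3 and Proposition 1

For cells $Q,Q'$ of side $\rho$, let $E_{QQ'}$ be the event that
$$|\Delta_\rho^{-1}\{X(s)-X(s')\}|_\infty\le6\quad\text{for some }s\in Q,\ s'\in Q'.$$
Suppose the cells are at distance $t\ge C_1\rho$. Apply Lemma S1 with a bump at scale $t$ equal to one on $Q$ and zero on $Q'$. Then $M_Q$ and $M_{Q'}$ are functions of $X'$.

Given $X'$, the difference of $\Delta_\rho^{-1}X$ between the two cell centers has density at most $C(\rho/t)^{\bar\alpha}$. On $E_{QQ'}$, this difference has norm at most $C(M_Q+M_{Q'})$. Hence
$$\mathbb E[M_Q^d1_{E_{QQ'}}]\le C(\rho/t)^{\bar\alpha}. \tag{S8}$$
Let $r_Q$ be the largest diameter of $Q\cup Q'$ over cells $Q'$ for which $E_{QQ'}$ occurs. If $\bar\alpha>k+2$, summing (S8) gives
$$\mathbb E[M_Q^dr_Q^2]\le C\rho^2\Big(1+\sum_{j\ge1}j^{k+1-\bar\alpha}\Big)\le C\rho^2. \tag{S9}$$

**Proof of Theorem 3.** Put $\rho_j=2^{-j}$, and choose $J$ with $\rho_J\asymp n^{-1/k}$. Let
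$$S=\sum_{j=0}^J\rho_j^{1-k/2}\asymp1/\delta_k(n^{-1/k}).$$

*A function of the covariates that imitates $v$.* Let $\phi\ge0$ be continuous and supported in $[-1,1]^d$, with $\sum_{l\in\mathbb Z^d}\phi(x-l)=1$. Put $\phi_{jl}(x)=\phi(\Delta_{\rho_j}^{-1}x-l)$. Call $(j,l)$ *active* if $\phi_{jl}(X_i)>0$ for some $i$, and let $s_{jl}$ be the first such site. Summing over active indices and nonzero products, define
$$g=\sum_lv(s_{0l})\phi_{0l}+\sum_{j=1}^J\sum_{l,l'}\{v(s_{jl})-v(s_{j-1,l'})\}\,\phi_{jl}\phi_{j-1,l'} .$$

For $j\ge1$, a coefficient at level $j$ is at most $Cr_Q$ in absolute value, where $Q$ is the cell of side $\rho_j$ containing $s_{jl}$. At most $CM_Q^d$ terms correspond to a given $Q$. Level zero has at most $CM_D^d$ bounded coefficients. By (S9), the vector $\gamma_j$ of coefficients at level $j$ satisfies
$$\mathbb E|\gamma_j|^2\le C\rho_j^{2-k}. \tag{S10}$$

At the data the sum telescopes to $g(X_i)=\sum_l\phi_{Jl}(X_i)v(s_{Jl})$. Writing $\mathbf v=(v(s_i))_i$, we get $\mathbb E|g(\mathbf X)-\mathbf v|^2\le Cn\rho_J^2$ from (S9). The quantity $\mathbf v^\top\Sigma^{-1}\mathbf v$ is at most the squared RKHS norm of $v$, and $\Sigma\succeq\tau^2I$. Therefore
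$$\mathbb E\,g(\mathbf X)^\top\Sigma^{-1}g(\mathbf X)\le C(1+n\rho_J^2)\le CS^2. \tag{S11}$$

*The prior.* Fix a ball $B_0$ that contains $X(D)$ with probability at least $0.95$. At level zero take the functions $\phi_{0l}$, and at level $j\ge1$ the products $\phi_{jl}\phi_{j-1,l'}$. Keep all those that do not vanish identically on $B_0$, whether active or not.

Let $f_0$ be their linear combination over levels $j\le J$, with independent centered Gaussian coefficients of variance $\sigma_j^2=c_1\rho_j^{1-k/2}/S$. This prior is independent of $X$ and $\epsilon$. At each level the functions are nonnegative, sum to at most one, and are supported in a fixed bounded set. Hence $\mathbb E\|f_0\|^2\le Cc_1$. Choose $c_1$ so that $\mathbb P(\|f_0\|>1)\le0.05$.

Set $g=0$ when $X(D)\not\subset B_0$. Otherwise delete the terms of $g$ that vanish on $B_0$, which does not change $g(\mathbf X)$.

*Two explanations of the same data.* The transformation
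$$(X,f_0,\epsilon)\mapsto(X,\ f_0+tg,\ \epsilon-tg(\mathbf X))$$
preserves the data and moves $T_a$ by $t\,a^\top g(\mathbf X)$. On the event $X(D)\subset B_0$ we have $|a|\,|g(\mathbf X)-\mathbf v|=O_p(\rho_J)$. So the move has size at least $c_0t/2$ with probability at least $0.9$.

Given $X$, the transformation shifts the Gaussian vector of coefficients and errors. By (S10) and (S11), the Kullback–Leibler divergence between the two joint laws is
$$\frac{t^2}2\,\mathbb E\Big[\sum_j\frac{|\gamma_j|^2}{\sigma_j^2}+g(\mathbf X)^\top\Sigma^{-1}g(\mathbf X)\Big]\le Ct^2S^2 .$$
Take $t=c/S$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $0.1$.

Let $p=\mathbb P(|\hat T-T_a|<c_0t/4)$ under the prior. The same event has probability at least $p-0.1$ after the transformation. It holds both before and after with probability at most $0.1$. Thus $2p-0.1\le1.1$, and $p\le0.6$. Discarding the event $\|f_0\|>1$ leaves a failure probability of at least $0.35$. This proves the lower bound.

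*The line.* For $k=1$, use all levels $j\ge0$ in the prior, with $\sigma_j^2=c_1\rho_j^{1/2}$. This prior does not depend on $n$. Level $j$ has at most $C2^{jd}$ terms, so its expected supremum norm is at most $C\sigma_j\sqrt{j+1}$. Hence $f_0$ is almost surely continuous.

The argument above still gives $p\le0.6$ for all large $n$, now with a fixed $t$. Consistency for every continuous $f_0$ would give $p\to1$ by dominated convergence, a contradiction. ∎

**Proof of Proposition 1.** Fix $t>0$. By (S8), two points at least $t$ apart share a covariate value with probability at most $C_t\rho^{\bar\alpha-2k}$ for all small $\rho$. Letting $\rho\to0$ and then $t\to0$ shows that $X$ is almost surely one-to-one.

For such a realization, Tietze's theorem extends $v\circ X^{-1}$ from the compact set $X(D)$ to a continuous $f_1$ on $\mathbb R^d$. Under the means $0$ and $f_1$, the responses have laws $N(0,\Sigma)$ and $N(\mathbf v,\Sigma)$. Since $\mathbf v^\top\Sigma^{-1}\mathbf v$ is bounded, their total variation distance stays bounded away from one. The two targets differ by at least $c_0$, so no estimator is consistent under both. ∎

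### S2.5 Proof of the Gauss–Markov theorem

**Proof of Theorem 4.** The vectors $(\cos(\omega^\top X_i+b)/w(\omega))_i$, together with zero, form a compact symmetric subset of $\mathbb R^n$. Its convex hull is compact. The gauge $N$ of this hull is a norm on its span, and $N(z)$ is the least cost of a finite network with values $z$. The dual seminorm is
$$N^*(u)=\sup_\omega|u[\omega]|/w(\omega).$$
As a function of $g(\mathbf X)$, (1) becomes strictly convex and coercive. This gives existence and uniqueness.

Put $\lambda=\Sigma^{-1}\hat g(\mathbf X)$, $u=a-\lambda$ and $V=\|\hat g\|_w$. Optimality says that $u$ is a subgradient of $N^2/2$ at $\hat g(\mathbf X)$. Equivalently,
$$N^*(u)=V,\qquad u^\top\hat g(\mathbf X)=V^2. \tag{S12}$$
For any $\lambda'\in\mathbb R^n$ and $f_0\in\mathcal S_w$, the risk of $\lambda'^\top Y$ is
$$\int|(\lambda'-a)[\omega]|^2dF(\omega)+\lambda'^\top\Sigma\lambda'\ \le\ N^*(\lambda'-a)^2+\lambda'^\top\Sigma\lambda'. \tag{S13}$$
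At $\lambda'=\lambda$, the right side equals $a^\top\hat g(\mathbf X)$ by (S12). If $V=0$ this is zero, and we are done.

Otherwise write $\hat g=\sum_lc_l\cos(\omega_l^\top x+b_l)$ with all $c_l>0$. Then
$$V^2=\sum_lc_l\operatorname{Re}(e^{\mathrm ib_l}u[\omega_l])\le\sum_lc_lVw(\omega_l)=V^2 .$$
Equality forces $e^{\mathrm ib_l}u[\omega_l]=Vw(\omega_l)$ for every $l$.

Let $f_0$ be the centered Gaussian function whose measure $F$ has mass $c_l/\{Vw(\omega_l)\}$ at $\omega_l$. It belongs to $\mathcal S_w$. The covariance matrix $\Gamma$ of $f_0(\mathbf X)$ satisfies
$$(\Gamma u)_i=\sum_l\frac{c_l}{Vw(\omega_l)}\operatorname{Re}\big(e^{-\mathrm i\omega_l^\top X_i}u[\omega_l]\big)=\hat g(X_i)=(\Sigma\lambda)_i .$$
Thus $\lambda=(\Gamma+\Sigma)^{-1}\Gamma a$, and $\lambda^\top Y=\mathbb E[T_a\mid Y]$. For this $f_0$, every estimator has risk at least $u^\top\Gamma u+\lambda^\top\Sigma\lambda=a^\top\hat g(\mathbf X)$. ∎

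The proof also shows that $\lambda$ is the unique minimizer of the right side of (S13). Denote the minimum by $\mathcal R(\mathbf X)$. Both $\lambda$ and $\mathcal R$ are unchanged by a common shift of the covariates.

### S2.6 Proof of Theorem 5

We need a high-probability version of Lemma S3. Put $L=\log n$.

**Lemma S6.** For each $q>0$ there is $C$ such that the following holds with $\beta_n=C\sqrt L(\log L)^C$. Every $(\rho,\omega)$-family with $\rho\ge h$ satisfies, with probability at least $1-n^{-q}$,
$$\Big|\sum_l\xi_l\Big|\le\beta_n(1+\ell/\rho)^{k/2}\Big(\sum_l|\xi_l|^2\Big)^{1/2}.$$

*Proof.* For large constants $C_1,C_2$, put
$$t_1=\max\{C_1\rho,(C_2\log L)^{1/(2\alpha)}\ell\},\qquad t_2=\max\{C_1\rho,(C_2L)^{1/(2\alpha)}\ell\}.$$
Suppose first that $t_2\le1$. Let $\varphi$ equal one on $[-1/4,1/4]^k$ and have support in $(-1/2,1/2)^k$. At scale $t_j$, consider bumps centered on each of the lattices $t_j(\mathbb Z^k+z)$, for $z\in\{0,1/8,\dots,7/8\}^k$. Every $A_l$ lies in the region where some such bump equals one. After splitting the family into $64^k$ classes, we may assume that one lattice per scale serves all $l$.

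Lemma S1 now gives $\xi_l(X)=\xi_l(X')\,\eta_{1,B_1(l)}\,\eta_{2,B_2(l)}$, where $B_j(l)$ indexes the bump at scale $t_j$ that covers $A_l$. The $\eta_{j,B}$ are independent of each other and of $X'$. They have modulus one and mean $m_j=e^{-c|\Delta_{t_j}\omega|^2}$. Each multiplies at most $C(t_j/\rho)^k$ terms.

The quantity $\Xi=(\sum|\xi_l|^2)^{1/2}$ is a function of $X'$. Apply Hoeffding's inequality conditionally, first to the $\eta_{1,B}$ and then to the $\eta_{2,B}$. With the required probability,
$$\Big|\sum_l\xi_l\Big|\le C\Big[\sqrt L\,(t_1/\rho)^{k/2}+m_1\big\{\sqrt L\,(t_2/\rho)^{k/2}+m_2\rho^{-k/2}\big\}\Big]\Xi .$$
By (S1), a large $C_2$ gives $m_1\le L^{-k/(4\alpha)}$ and $m_2\le1/n$. Since $\rho^{-k}\le Cn$, the claim follows.

If $t_j>1$, stop before scale $t_j$. The remaining sum is at most $C\rho^{-k/2}\Xi\le C(t_j/\rho)^{k/2}\Xi$, which gives the same bound. ∎

**Proof of Theorem 5.** *The minimax value.* We first show that
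$$\mathbb E\mathcal R(\mathbf X)\le Cn|a|^2e_n. \tag{S14}$$
By homogeneity, take $n|a|^2=1$. The choice $\lambda'=0$ gives $\mathcal R\le1$, so events of probability $O(1/n)$ may be discarded.

Insert the weights of $\hat T_a$ as $\lambda'$ in (S13), and put $u=\lambda'-a$. The second term is controlled by (S6). For the first, (S3) and (S4) give $\mathbb E|u|_1\le C/h\le C\sqrt n$. We may thus assume $|u|_1\le n^2$ and $M_D\le n$.

Then $|u[\omega]|/w(\omega)\le n^{-2}$ for $|\omega|\ge n^8$, and $|u[\omega]|$ is $n^3$-Lipschitz in $\omega$. It suffices to bound $|u[\omega]|$ on a grid of mesh $n^{-5}$ in the ball of radius $n^8$. The grid has polynomially many points. Lemma S6 therefore applies simultaneously at all of them, to all the families used in Section S2.2.

Let $W_\rho^2=\sum_eR_e^2|a^e|_1^2$. By (S3), $\|W_\rho\|_4\le C\rho^{k/2-1}$. Lemma S6 and (S4) give
$$|u_\rho[\omega]|\le C\beta_nW_\rho\min(1,\rho/\ell).$$
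This proves (S14) for $k\ge3$.

For $k=2$ and $\ell\le\rho$, Lemma S6 also gives $|\chi_b[\omega]|\le C\beta_n(h+\ell)/\rho$ and $|a[\omega]|\le C\beta_n(h+\ell)$. Applying it once more, to the $\lambda^e[\omega]$, we obtain for every $\ell$
$$|u_\rho[\omega]|\le C\beta_n(1+W_\rho)\min\{\rho/\ell,\ 1,\ \beta_n(h+\ell)/\rho\}.$$
The minima sum over the scales to at most $C\log\beta_n$. There are $J\asymp L$ scales, and $\mathbb E\max_\rho W_\rho^2\le C\sqrt J$. Hence
$$\mathbb E\mathcal R\le C\beta_n^2(\log\beta_n)^2J^{-3/2}+Cn^{-c}\le CL^{-1/3}.$$

*The jitter.* Let $\lambda(\cdot)$ now denote the NN-GLS weights as a function of the covariates, and let $u=\lambda-a$. Put $\tilde{\mathbf X}=\mathbf X+\kappa Z$.

Apply Lemma S1 with one bump per site at scale $n^{-2}$. It shows that $\mathbf X$ has an independent Gaussian summand with covariance at least $cn^{-4}I$. Shifting $\mathbf X$ by $\kappa z$ therefore changes its law by at most $C\kappa n^2|z|$ in total variation. Conditioning on $Z$, the pairs $(\tilde{\mathbf X},\mathbf X)$ and $(\mathbf X,\mathbf X-\kappa Z)$ have laws within $C/n$ of each other. Thus
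$$\mathbb E\min\big[1,\{u(\tilde{\mathbf X})^\top f_0(\mathbf X)\}^2\big]\le\mathbb E\{u(\mathbf X)^\top f_0(\mathbf X-\kappa Z)\}^2+C/n .$$

Repeat the Plancherel step of Lemma S2 with $Z$ held fixed, and then average over $Z$. We have
$$\mathbb E_Z\Big|\sum_ju_je^{\mathrm i\omega^\top(X_j-\kappa Z_j)}\Big|^2\le e^{-\kappa^2|\omega|^2}|u[\omega]|^2+|u|^2\le C\{\mathcal R(\mathbf X)+|a|^2\},$$
because $e^{-\kappa^2|\omega|^2}\le w(\omega)^{-2}$ and $\tau^2|\lambda|^2\le\mathcal R$. The contribution of $f_0$ is thus at most $C\|f_0\|^2\{\mathbb E\mathcal R(\mathbf X)+|a|^2\}+C/n$.

By Assumption 3, the errors contribute at most
$$\mathbb E\min\{1,C\mathcal R(\tilde{\mathbf X})\}\le C\,\mathbb E\mathcal R(\mathbf X)+C/n.$$
Together with (S14), these bounds prove the stated inequality. Since $N_n^2e_n\to0$, the proof of Theorem 2 applies to $\tilde T$ as well. ∎
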